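# On Fences, Steps and Copies in Opaque Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A software transactional memory (STM) should keep unrelated transactions from holding each other up, run each of them in roughly its sequential time, and use few memory fences. Can one implementation do all three?

We consider opaque STMs over $N$ objects, with $O(\log N)$-bit words, in which an idle transaction cannot block one that it does not conflict with. We assume nothing about disjoint-access parallelism, read visibility or the number of versions. For every $m\le N^{1/5}$, every such STM has an execution in which an atomic block of $O(m)$ operations takes $s$ steps and performs $f$ expensive synchronization patterns, retries included, with $(f+1)s=\Omega(m^2)$. Nothing that the block has read is overwritten in this execution.

The cost survives amortization. With $n$ processes, polynomially many objects and $O(\log n)$-bit words, there is a workload on which an STM whose long blocks use one pattern per $n^{1+\varepsilon}$ operations performs $\Omega(n)$ times the sequential work.

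For deterministic STMs and $nm\le N^{1/10}$, the quadratic bound holds even for blocks declared read-only, unless shared memory has room for $n-o(1)$ copies of all the data. Simple lock-based implementations match the three bounds, apart from steps spent waiting for the lock.

## 1 Introduction

An STM lets a programmer mark a block of code as atomic. It runs the block as a transaction, and runs it again if the transaction aborts. The usual correctness condition is *opacity* [11], under which even a transaction that later aborts sees a consistent state.

A single global lock provides opacity at almost no cost, but a process that is delayed inside a transaction then stops all the others. Kuznetsov and Ravi [15] asked what it costs to do better. They counted *read-after-write* (RAW) and *atomic write-after-read* (AWAR) patterns [1], which correspond to fences and atomic instructions. They proved that a *permissive* STM needs $\Omega(m)$ patterns for $m$ reads. For *progressive* STMs, which abort only on conflict, they found that one pattern per transaction suffices, and concluded that the metric is too coarse for this class.

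Their progressive implementations, however, recheck the read set after every read, and so take $\Theta(m^2)$ steps. Other designs pay elsewhere. Read locks [10] cost a fence per read. A global clock [9] makes reads cheap, but aborts a transaction that meets a recently written value. Old versions [4, 21] cost space. The known lower bounds on validation [5, 11, 17] each fix several features of the design, always including some form of invisible reads. They leave open whether a combination of clocks, logs, versions and occasional fences could avoid all these costs.

We show that no such combination exists for ordinary word sizes. Our only progress requirement is *solo progress*: if all other processes are paused between transactional operations, a process whose block conflicts with none of their transactions can complete it, perhaps after retries. Progressive and permissive STMs with starvation-free operations have this property, as do obstruction-free STMs and the clock-based TL2 [9]. The single-lock STM does not. We charge a block for all its attempts, so aborting does not make a cost disappear.

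Our first result is a trade-off between the $s$ steps and the $f$ RAW/AWAR patterns of a block of $O(m)$ operations. With $N$ objects, $O(\log N)$-bit words and $m\le N^{1/5}$, every opaque solo-progressive STM has an execution in which
$$(f+1)\,s=\Omega(m^2),$$
although no object read by the block is subsequently written. Thus an STM that runs such blocks in linear time needs $\Omega(m)$ patterns. The price that [15] established for permissiveness is already due for solo progress, once we insist on linear time.

Our second result concerns total work. Suppose that $n$ processes share polynomially many objects, words have $w$ bits, and long blocks perform one pattern per $\beta$ operations. On a workload that does not depend on the STM, the system takes $\Omega(\min\{n,\beta\}/w)$ steps per operation. If $w=O(\log n)$ and $\beta\ge n^{1+\varepsilon}$, it takes $\Omega(n)$ steps per operation. Up to a constant, this is as much work as if every process had run the whole workload by itself.

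Blocks declared read-only can escape the trade-off by reading from a snapshot. Our third result determines the space this requires, for deterministic STMs with $O(\log N)$-bit words and $nm\le N^{1/10}$. With $n$ copies of the data and negligible metadata, read-only blocks can run in linear time with $O(1)$ patterns. If the memory falls short of $n$ copies by just $N^{2/3}$ values, the full quadratic bound returns.

The proofs rest on one observation. Between two patterns, a transaction can be prevented from telling anyone what it has read. To accept a fresh value, it must certify that its private read set is disjoint from the write set of the transaction that produced the value. This is a set-disjointness problem, and no layout of shared memory makes its certificates short.

Sections 2–5 give the model, a combinatorial lemma, the progress condition and a scheduler that hides transactions from each other. Section 6 proves the trade-off and its amortized form, and Section 7 treats read-only blocks. Sections 8 and 9 discuss related work and open questions. The matching implementations are in the Appendix.

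## 2 Model

We follow [15], adding atomic blocks and a word size. Logarithms are binary.

**Transactions.** There are $n\ge2$ asynchronous processes and $N$ *t-objects*. Each t-object holds an $\ell$-bit value, initially $0$. A transaction is a sequence of *tm-operations* $\mathit{read}(X)$, $\mathit{write}(X,v)$ and $\mathit{tryC}$ by one process. It is identified by that process and a local sequence number. Any operation may abort the transaction, and $\mathit{tryC}$ may commit it. Until then it is *live*.

The read set and write set of a transaction consist of the t-objects on which it has invoked reads and writes. Two transactions *conflict* if they overlap in time and some t-object in the write set of one is in the read set or write set of the other. The interface is dynamic: an implementation learns of an operation only when it is invoked.

**Opacity.** An implementation is *opaque* [11] if the transactions of every finite execution have a *serialization*. This is a total order with two properties:

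- It respects the real-time order of non-overlapping transactions.
- Every read that does not abort returns the latest value written by the same transaction or, failing that, by a preceding committed transaction. If there is none, it returns $0$.

A live transaction counts as aborted, except that one with a pending $\mathit{tryC}$ may count as committed. The definition in [15] imposes a further ordering constraint, so our lower bounds apply to it too.

**Atomic blocks.** A *block* is a deterministic program that issues a bounded number of reads and writes, possibly depending on earlier responses, and then $\mathit{tryC}$. A process runs it as a transaction, called an *attempt*, and starts it again after an abort. The block *completes* when an attempt commits. In a serialization, we identify a completed block with its committed attempt.

**Implementations.** Processes read and write shared *base objects*. They may group a bounded number of accesses into an *atomic section*, which models primitives such as compare-and-swap. There are at most $2^w$ base objects, each of at most $w$ bits, where $w\ge\log N$. The *space* of an implementation is the total number of bits in its base objects.

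A *step* is a read or write of a base object, inside or outside an atomic section, or the invocation or response of a tm-operation. Private memory and local computation are unlimited and free. Implementations are deterministic unless stated otherwise.

## 3 Preliminaries

We use the following form of the standard rectangle bound for set disjointness (cf. [19, 20]).

**Lemma 1.** *Let $A$ be a finite set, and let $R\in A^a$ and $W\in A^h$ be independent and uniform. Suppose that an event $\mathcal E\subseteq A^a\times A^h$ is partitioned into at most $Q$ classes. Suppose also that whenever $(R,W')$ and $(R',W)$ lie in the same class, $R$ and $W$ have no entry in common. Then*
$$\Pr[\mathcal E]\le Q\Big/\binom{a+h}{a}.$$

**Proof.** Fix a class. Let $S\subseteq A$ consist of all entries of the first components of its pairs, and let $z=|S|/|A|$. No second component has an entry in $S$. The class therefore has probability at most $z^a(1-z)^h$. By the binomial theorem, $\binom{a+h}{a}z^a(1-z)^h\le1$. ∎

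## 4 Liveness and progress

A configuration is *quiescent* if no tm-operation is pending. It may contain live transactions.

**Definition 2.** An STM is *solo-progressive* if a process running alone from any reachable quiescent configuration completes its current or new block, unless an attempt of that block conflicts with a live transaction of another process.

An STM is *progressive* in the sense of [15] if a transaction aborts only when, at some earlier point, it conflicted with a transaction that was then live. As in [15], we take the operations of a progressive STM to be *starvation-free*: each returns provided that no concurrent operation stops taking steps.

A progressive STM is solo-progressive. If the current attempt aborts, the next one overlaps only transactions that were already live, and so it commits. The same argument covers the more liberal notion of [17], satisfied by TL2, which allows an abort on a conflict with any overlapping transaction. It also covers obstruction-free STMs, in which operations running alone return and attempts running alone commit.

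## 5 RAW/AWAR complexity

A process performs a *RAW* when it writes a base object $x$ and later reads a base object $y\ne x$, without writing $y$ in between. It performs an *AWAR* when a read is followed by a write in the same atomic section [1, 15].

For an execution of a block, $s$ denotes the number of steps in all its attempts. We let $f$ denote the largest number of RAW or AWAR patterns that occupy disjoint intervals of these steps. A series of writes followed by a series of reads thus counts once.

**Deferred runs.** Call one process the *writer* and the other $n-1$ the *readers*. A *deferred run* is a sequence of writer blocks and reader *turns*, each executed without interruption. A turn consists of one or more complete tm-operations.

The writer works directly on shared memory. A reader works on its *view*, which is shared memory overlaid with that reader's *deferred writes*. Every write it performs is at first deferred.

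At the end of a turn, consider the reader's steps since the end of its last loud turn, or since its block began if there was none. If they contain a RAW or AWAR, the turn is *loud*, and all the reader's deferred writes are applied to shared memory. Otherwise the turn is *quiet*, and shared memory is unchanged.

The next lemma applies the write-delaying argument of [1, 15] to many operations at once.

**Lemma 3.** *Consider a finite deferred run of an implementation $M$.*

*(a) $M$ has an execution, ending in a quiescent configuration, in which every process takes the same steps with the same results as in the run. A writer step that precedes a reader step in the run also precedes it in the execution.*

*(b) For each process $p$, there is a reachable quiescent configuration in which $p$ has its final state from the run and the base objects hold $p$'s final view. Every other process is in its initial state or in its state at the end of one of its turns or blocks.*

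**Proof.** (a) Take a maximal sequence of successive quiet turns of one reader. Its steps contain no RAW or AWAR. Call the steps from its first base-object write onward its *tail*. The tail does not begin in the middle of an atomic section, since an earlier read in that section would give an AWAR. Every read in the tail is of the base object that the reader wrote most recently, since otherwise there would be a RAW. Hence the tail, executed without interruption, behaves in the same way on any memory.

Move each tail to just before the reader's next turn, or to the end of the run if there is no such turn. Execute all writes directly. Reads preceding a tail see the same values as before. Deferred writes now reach memory just before the loud turn that applied them, so loud turns and writer blocks also see the same values. The result is an execution of $M$, and reader steps have only moved later relative to writer steps.

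(b) For each reader other than $p$, delete the quiet turns after its last loud turn, or all its turns if none is loud. This affects no other process. Now apply (a). ∎

We apply opacity to deferred runs through part (a), and solo progress through part (b).

The *age* of a turn is the number of consecutive quiet turns of the same reader that immediately precede it. The *trace* of a turn lists, for each base-object read in it, the object and its content in shared memory at the start of the turn. A reader that starts from the same state and deferred writes, with the same program, repeats the turn exactly on any shared memory that agrees with the trace.

**Lemma 4.** *(a) A block with $f$ patterns has at most $b(f+1)$ turns of age less than $b$.*

*(b) Turns with fewer than $L/2w$ steps have fewer than $2^{L+1-4w}$ possible traces.*

**Proof.** (a) Different loud turns are caused by patterns in disjoint intervals, so there are at most $f$ of them. A turn of age less than $b$ is among the first $b$ turns or among the $b$ turns after a loud one.

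(b) A turn contains an invocation and a response, so it has $t<L/2w-2$ base-object reads. There are at most $2^{2wt}$ traces of length $t$. Sum over $t$. ∎

*Remark.* Under total store order with unbounded store buffers, call a turn loud if it contains a fence or an atomic instruction. A deferred run is then itself an execution, with the deferred writes held in the buffers. Our lower bounds hold in that model with $f$ counting these instructions.

## 6 Step and RAW/AWAR cost of solo-progressive STMs

### 6.1 The trade-off

Let $M$ be opaque and solo-progressive. Fix integers $m,h\ge1$ with $N\ge10nm^2h$. Set aside *flags* $Y_1,\dots,Y_m$ and one more t-object $Z$. The remaining t-objects, at least $N/2$ of them, form the *pool*.

An *input* gives each reader $i$ pool objects $C^i_0,\dots,C^i_m$, and gives the writer lists $W_1,\dots,W_m$ of $h$ pool objects each. All these objects are chosen independently and uniformly. The input is *collision-free* if no $C^i_j$ occurs in any $W_k$. The blocks are as follows.

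```
Writer block P_j                 Block of reader i
  read(Z)                          read(C^i_0)
  for X in W_j: write(X, 1)        for j = 1, ..., m:
  write(Y_j, 1)                        if read(Y_j) = 0: leave the loop
  tryC                                 read(C^i_j)
                                   write(Z, 1)
                                   tryC
```

Turn $j$ of reader $i$ lasts until some attempt obtains a value from the statement $\mathit{read}(C^i_j)$. The deferred run starts with turn $0$ of every reader. In round $j=1,\dots,m$, the writer completes $P_j$, and then the readers take turn $j$ in a fixed order.

Intuitively, the object $Z$ prevents a reader from committing with an old value of $Y_j$. To return the new value, the reader must know that $W_j$ missed everything it has read. It may learn this by validating, by aborting and reading everything again, or in any other way.

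**Lemma 5.** *On a collision-free input, all writer blocks and turns terminate, and no reader commits during a turn.*

**Proof.** We use induction along the run. At the end of a turn, the reader's current attempt has written nothing. It has read only its own pool objects and flags of completed writer blocks. By Lemma 3(b) and solo progress, $P_j$ completes. For the same reason, a reader that ran alone from the start of turn $j$ would complete its block.

It remains to exclude an attempt $T$ that commits before turn $j$ ends. Such a $T$ read $0$ from some $Y_k$ with $k\le j$, so it precedes $P_k$ in every serialization. But $P_k$ read $0$ from $Z$, since no write to $Z$ had been committed when it ran. As $T$ writes $1$ to $Z$ and no transaction writes $0$, $P_k$ must precede $T$, a contradiction. ∎

For a collision-free input, let $E$ be the execution given by Lemma 3(a), extended by letting the readers complete their blocks one after another. In $E$, no t-object is written after a reader has asked to read it.

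**Lemma 6.** *Fix a reader $i$ and $1\le b\le j\le m$, and let $L=\log\binom{b+h}{b}$. The following event has probability less than $2^{1-4w}$: the input is collision-free, and turn $j$ of reader $i$ has age at least $b$ and fewer than $L/2w$ steps.*

**Proof.** Fix the whole input except $R=(C^i_{j-b},\dots,C^i_{j-1})$ and $W=W_j$. Partition the pairs in the event by the trace of turn $j$ of reader $i$. Let $(R,W')$ and $(R',W)$ have the same trace, and consider the deferred run on $(R,W)$.

Until $P_j$ starts, this run is identical to the run on $(R,W')$. In particular, turns $j-b,\dots,j-1$ of reader $i$ are quiet. They leave it with the same state and deferred writes as on $(R,W')$.

Now compare it with the run on $(R',W)$. The two are identical until reader $i$ starts turn $j-b$. From then until its turn $j$, that reader changes nothing in shared memory in either run. All other processes therefore take the same steps in both. So the run on $(R,W)$ completes $P_j$ and reaches turn $j$ of reader $i$ with the same shared memory as the run on $(R',W)$.

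This memory agrees with the common trace. Hence reader $i$ repeats the turn that it takes on $(R,W')$. Its current attempt has then read $1$ from $Y_j$. It has also read $0$ from every entry of $R$, because $(R,W')$ is collision-free.

By opacity, this attempt is serialized after $P_j$, where every entry of $W$ has value $1$. Thus $R$ and $W$ have no common entry. Lemmas 1 and 4(b) give the bound. ∎

**Theorem 7.** *Let $M$ be an opaque solo-progressive STM, and let $N\ge10nm^2h$. With probability at least $1/2$, the input is collision-free and the block of every reader in $E$ satisfies*
$$s\ \ge\ \frac{m}{4w}\,\log\binom{b+h}{b},\qquad\text{where } b=\Big\lfloor\frac{m}{2(f+1)}\Big\rfloor .$$

**Proof.** A collision has probability at most $(n-1)(m+1)mh/(N/2)\le 2/5$. The events of Lemma 6, over all $i$, $j$ and $b$, have total probability at most $2nm^2/N^4\le1/10$.

Suppose that none of these events occurs, and consider a reader with $b\ge1$. By Lemma 4(a), at least $m/2$ of its turns $1,\dots,m$ have age at least $b$. Each of them takes at least $\log\binom{b+h}{b}/2w$ steps. For $b=0$ there is nothing to prove. ∎

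The input distribution does not depend on $M$. The theorem therefore also holds for randomized STMs that are opaque and solo-progressive for every outcome of their coins.

**Corollary 8.** *Let $M$ be opaque and solo-progressive, let $N$ be sufficiently large, and let $m\le N^{1/5}$. Then $M$ has a two-process execution in which a block of at most $2m+3$ operations satisfies*
$$(f+1)\,s\ \ge\ \frac{m^2\log N}{80\,w},$$
*and no t-object is written after this block has asked to read it. For $w=O(\log N)$, the bound is $\Omega(m^2)$.*

**Proof.** Apply Theorem 7 to two of the processes, with $h=\lceil N^{2/5}\rceil$. If $b\ge1$, then $b\ge m/(4(f+1))$ and $\binom{b+h}{b}\ge(h/b)^b\ge N^{b/5}$. If $b=0$, then $f+1>m/2$ and $s\ge m$. ∎

For progressive STMs, retries play no role.

**Corollary 9.** *If $M$ is opaque and progressive, then no transaction aborts in $E$. The bound of Corollary 8 then holds for a single transaction that performs $2m+1$ reads and no writes, and is not declared read-only in advance.*

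**Proof.** Cut the construction at the first abort. Up to that point each reader has made at most one attempt. This attempt accesses $Y_j$ only after $P_j$ has committed. By Lemma 5, an attempt that accesses $Z$ within a turn aborts within that turn. So a reader accesses $Z$ only after all writer transactions in the cut execution have committed, and only when no other live transaction has accessed $Z$. Thus no two live transactions conflict, and the abort violates progressiveness.

The proof of Theorem 7 counts only steps and patterns within turns. We may therefore omit the final write to $Z$. ∎

### 6.2 Amortized cost

In Corollary 8, the writer performs many more operations than the reader. With more processes, each writer block is paid for by all the readers. Take $h=n$, so that running every block once amounts to $\Theta(nm)$ operations.

**Corollary 10.** *Let $M$ be opaque and solo-progressive, let $h=n$, and let $N\ge10n^2m^2$. Let $\bar f$ be the average number of patterns of a reader's block in $E$. Put $\beta=m/(\bar f+1)$, $\mu=\min\{n,\beta\}$ and $\nu=\max\{n,\beta\}$. With probability at least $1/2$, the input is collision-free and the number of steps in $E$ is*
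$$\Omega\Big(nm\cdot\frac{\mu\log(1+\nu/\mu)}{w}\Big).$$
*This is $\Omega(\mu/w)$ steps per operation. For fixed $\varepsilon>0$, it is $\Omega(n)$ steps per operation if $w=O(\log n)$ and $\beta\ge n^{1+\varepsilon}$.*

**Proof.** If $\beta<4$, the fraction is $O(1)$ and the claim is trivial. Otherwise, at least half of the readers have $f\le2\bar f$, and hence $b\ge\lfloor\beta/4\rfloor\ge\beta/8$. For these readers,
$$\log\binom{b+n}{b}\ \ge\ \max\Big\{b\log\big(1+\tfrac nb\big),\ n\log\big(1+\tfrac bn\big)\Big\}\ \ge\ \frac{\mu}{8}\log\big(1+\tfrac{\nu}{\mu}\big).$$
The last inequality holds because both terms of the maximum are increasing and concave in $b$, and tend to $0$ with $b$. Now sum the bound of Theorem 7 over these readers. ∎

### 6.3 Matching implementations

Two familiar techniques attain these bounds. A transaction can validate its last $b$ reads and lock the earlier ones in batches. Alternatively, it can check its reads against a shared log of committed writes. Our implementations use one lock, which is held only within a tm-operation.

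**Theorem 11.** *Let $\ell=O(\log N)$ and $n\le N$, and consider executions with $N^{O(1)}$ tm-operations. There are progressive opaque STMs with $w=O(\log N)$ and the following costs, not counting reads spent waiting for the lock.*

*(a) For any chosen $b\ge1$, a transaction of $m$ operations takes $O(mb)$ steps and performs $O(1+m/b)$ patterns.*

*(b) Every transaction performs $O(1)$ patterns, and an execution with $k$ tm-operations takes $O(nk)$ steps.*

The proof is in Appendix A. In these implementations, every turn that writes to a base object contains an AWAR. So tm-operations do not overlap in $E$, and nobody waits. By Corollary 9, nobody aborts either.

Hence Corollary 8 is tight along the whole trade-off for $w=O(\log N)$. Corollary 10 is tight up to a factor $O(w)$, and up to a constant when $\nu/\mu=2^{\Omega(w)}$.

## 7 Space cost of read-only blocks

A block that is known to be read-only may use old values, so the object $Z$ is of no help against it. We instead drive the readers to distinct snapshots. If the memory cannot hold them all, some reader must restart, and we then drive that reader to a new snapshot.

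Fix $\gamma\ge1$, and let $N$ be sufficiently large in terms of $\gamma$. Let $M$ be opaque and solo-progressive, with $w\le\gamma\log N$ and space $B\le(nN-N^{2/3})\ell$. Let $nm\le N^{1/10}$.

### 7.1 The execution

Divide the t-objects into a pool of size $K=\lceil N^{1/2}\rceil$, flags $Y_1,\dots,Y_{nm}$, and *data objects*. Let $h=\lceil N^{1/4}\rceil$. The input consists of the following independent uniform choices:

- for each reader $i$ and $1\le j\le m$, a list $C^i_j$ of $24$ pool objects;
- for each $1\le e\le nm$, a list $W_e$ of $h$ pool objects, and a value $D_e(X)$ for every data object $X$.

The input is collision-free if no $C^i_j$ shares an entry with any $W_e$.

Each reader's block reads a list of t-objects, which we reveal gradually. Turn $j$ of reader $i$ has a *target*, which is a flag or a data object. The target and then $C^i_j$ are appended to the list. The turn lasts until the current attempt has read the entire list.

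A data object is *free* if it has not yet been a target. The writer's $e$-th block $U_e$ writes $1$ to $Y_e$ and to the entries of $W_e$. It also writes $D_e(X)$ to every free data object $X$.

A reader is *pinned* if its current attempt has read $0$ from a flag. A free data object $X$ is *lost* to a pinned reader if $\mathit{read}(X)$, run now on that reader's view, would abort. The deferred run repeatedly applies the first of these rules that is applicable.

1. If some reader is not pinned, the writer completes its next block $U_e$. The least such reader then takes a turn with target $Y_e$.
2. If some reader has a lost object, the least such reader takes a turn with its least lost object as target.
3. The run stops, and we call it *saturated*.

The run also stops once some reader has taken $m$ turns.

On a collision-free input, no t-object is written after a reader has asked for it. So all turns and writer blocks terminate, by Lemma 3(b) and solo progress. Note also that a reader that is not pinned after its turn takes the next turn too, because all smaller readers are pinned.

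**Lemma 12.** *Suppose that the input is collision-free, all readers are pinned, and $U_e$ is the latest writer block. Then the last target of each reader $i$ is a flag $Y_{e_i+1}$, where the $e_i$ are distinct and $1\le e_i<e$. For every free $X$, a read of $X$ by reader $i$ either aborts or returns $D_{e_i}(X)$.*

**Proof.** By real-time order, an attempt reads $1$ from every flag that was committed before the attempt began. Thus a turn in which a new attempt begins leaves the reader unpinned. This includes first turns and turns under rule 2.

So the last turn of reader $i$ was under rule 1, with some target $Y_{e_i+1}$. It continued an unpinned attempt $T$, which read $0$ from this target. Hence $T$ is serialized before $U_{e_i+1}$.

The reader's previous turn came immediately before $U_{e_i+1}$. In that turn, either $T$ read $1$ from $Y_{e_i}$ (rule 1), or $T$ began after $U_{e_i}$ had committed (rule 2). Hence $T$ is serialized after $U_{e_i}$.

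The writer's blocks are serialized in order, and each of them wrote $X$. This determines the value of $X$ for $T$. The $e_i$ are distinct because each flag is the target of at most one turn. ∎

**Lemma 13.** *Fix collision-free lists $C^i_j$ and $W_e$. With probability at least $3/4$ over the values $D_e(X)$, the run is not saturated or some reader takes more than $m^2$ steps.*

**Proof.** Consider a saturated run in which every reader takes at most $m^2$ steps. Record the final shared memory, the reader and target of each turn, and the results of all base-object reads by readers. There are at most $2^{B+O(nm^2w)}$ records.

A record determines the state and view of every reader. It also determines the indices $e,e_1,\dots,e_{n-1}$ of Lemma 12 and the set $F$ of free data objects, where $|F|\ge N-K-2nm$.

For each $X\in F$, we can recover $D_{e_i}(X)$ by simulating a read of $X$ by reader $i$. This read returns by solo progress, and does not abort because no object is lost. We can also recover $D_e(X)$. To do so, simulate reader $1$ completing its block and then a new block that reads $X$. Both complete by solo progress, and real-time order forces the value.

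A record thus determines $n|F|$ of the independent $\ell$-bit values. The probability of all such runs together is at most
$$2^{\,B+O(nm^2w)-n(N-K-2nm)\ell}.$$
We have $n(K+2nm)=O(N^{3/5})$ and $nm^2w\le\gamma N^{1/5}\log N$. The exponent is therefore at most $-(N^{2/3}-O(N^{3/5}))\ell\le-2$. ∎

### 7.2 The threshold

The schedule now depends on the readers' private states, so it may reveal something about their read sets. The next proof bounds this leak by $2\log N$ bits per turn. The $24$ pool objects read in each turn outweigh it.

**Lemma 14.** *Fix $i$, $e$ and $1\le b<j\le m$. The following event has probability less than $2^{1-4w}$: the input is collision-free, and turn $j$ of reader $i$ has target $Y_e$, leaves the reader unpinned, has age at least $b$, and has fewer than $(b\log N)/2w$ steps.*

**Proof.** Fix the whole input except $W=W_e$ and the concatenation $R$ of $C^i_{j-b},\dots,C^i_{j-1}$. Classify the pairs in the event by:

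- the trace of turn $j$ of reader $i$; and
- for each of its turns $j-b,\dots,j-1$, the target and the position among the turns of all readers.

By Lemma 4(b), there are fewer than $(nmN)^b\,N^b\,2^{1-4w}\le N^{3b}2^{1-4w}$ classes.

Let $(R,W')$ and $(R',W)$ be in the same class. Their runs are identical until reader $i$ starts turn $j-b$, since neither has used the unfixed part of the input. We claim that, until the end of its turn $j-1$, they agree on the shared memory, the sequence of readers and targets, and the states and deferred writes of all processes other than reader $i$.

We use induction on the position of a turn. The block $U_e$ does not occur in this period.

- At a position listed in the class, both runs select reader $i$ with the same target. If the target is a flag, both first execute the same writer block. The turn is quiet in both.
- At any other position, neither run selects reader $i$. The selection is then the one that the rules would make with reader $i$ left out. It depends only on data on which the runs agree, and so do the resulting steps.

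This proves the claim.

Turn $j$ is under rule 1, so in both runs $U_e$ immediately follows turn $j-1$. Form a new deferred run by following the run on $(R,W')$ to the end of that turn, and then executing $U_e$ with the list $W$. By the claim, this block completes and leaves the same shared memory as on $(R',W)$. That memory agrees with the common trace. So reader $i$ can repeat its turn $j$ from the run on $(R,W')$.

Its current attempt has then read $1$ from $Y_e$ and $0$ from every entry of $R$. By opacity, $R$ and $W$ have no common entry. Finally, for large $N$,
$$\binom{24b+h}{24b}\ge\Big(\frac{h}{24m}\Big)^{24b}\ge N^{3b},$$
and Lemma 1 gives the bound. ∎

**Theorem 15.** *Let $\gamma\ge1$, let $N$ be sufficiently large in terms of $\gamma$, and let $nm\le N^{1/10}$. Let $M$ be a deterministic opaque solo-progressive STM with $w\le\gamma\log N$ and at most $(nN-N^{2/3})\ell$ bits of shared memory. Then $M$ has an execution in which a block that reads a fixed list of at most $25m$ t-objects satisfies*
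$$(f+1)\,s=\Omega(m^2/\gamma).$$
*No t-object is written after the block has asked to read it. This holds even if the block is declared read-only.*

**Proof.** We may assume $m\ge8$. A collision has probability at most $24(nm)^2h/K=O(N^{-1/20})\le1/4$. The events of Lemma 14 have total probability at most $2n^2m^3/N^4\le1/4$. So some collision-free input avoids all these events and satisfies the conclusion of Lemma 13.

Turn its run into an execution by Lemma 3(a), and let the readers complete their blocks. If some reader takes more than $m^2$ steps, we are done. Otherwise the run is not saturated, and some reader takes $m$ turns. Let $r$ of these be under rule 2.

Suppose that $r\ge m/8$. If turn $j$ is under rule 2, the reader aborts and then reads its whole list, which has at least $j$ entries. Thus $s\ge r^2/2\ge m^2/128$.

Suppose that $r<m/8$. Once the reader is pinned, its next turn is under rule 2. So at most $r+1$ turns leave it pinned. Therefore at least $m-2r-1\ge 3m/4-1$ turns are under rule 1 and leave it unpinned.

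Let $b=\lfloor m/(2(f+1))\rfloor$. If $b=0$, then $(f+1)s\ge m^2/2$. Otherwise, by Lemma 4(a), at least $m/4-1\ge m/8$ of these turns have age at least $b$. Each takes at least $b/(2\gamma)$ steps. Hence
$$s\ge\frac{mb}{16\gamma}\ge\frac{m^2}{64\gamma(f+1)}.\qquad ∎$$

The space bound is sharp up to lower-order terms, because $n$ copies suffice to give every reader a snapshot. The following is proved in Appendix B.

**Theorem 16.** *Let $\ell=O(\log N)$ and $n\le N$. There is an opaque solo-progressive STM with $w=O(\log N)$ and $nN\ell+O(n\log n)$ bits of shared memory, in which read-only transactions never abort. A read-only transaction with $m$ reads performs $O(1)$ patterns and takes $O(m)$ steps, not counting reads spent waiting for a lock. An updating transaction may take $\Theta(N)$ steps to commit.*

## 8 Related work

Attiya et al. [1] introduced RAW/AWAR complexity and the technique of delaying writes in a pattern-free fragment. Castañeda et al. [6] extended it to weak memory models. Kuznetsov and Ravi [15] applied it to STMs, and asked whether obstruction-free STMs need more patterns than a single lock. They later proved linear bounds for obstruction-free STMs [18] and for wait-free read-only transactions [16], in both cases assuming forms of disjoint-access parallelism (DAP). Corollary 8 gives a linear bound without DAP, for STMs whose blocks take linear time in our executions. A different trade-off, between fences and remote memory references for locks and related objects, is due to Attiya, Hendler and Woelfel [2].

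Guerraoui and Kapałka [11] proved that some operation takes linearly many steps in any progressive, single-version opaque STM with invisible reads. They assumed that a step reveals information about only a constant number of t-objects. Kuznetsov and Ravi [17] proved an $\Omega(m^2)$ bound per transaction under weak DAP and weak invisible reads. Brown and Ravi [5] proved one for progressive hybrid TMs with invisible reads, and pointed out that TL2 avoids such validation in software. Attiya, Hillel and Milani [3] showed that DAP forces wait-free read-only transactions to write.

These results need no polynomial gap between $m$ and $N$, and those based on DAP allow base objects of any size. They are therefore formally incomparable with ours. We replace their structural assumptions by a bound on the word size, allow any number of fences, and count retries. That retries can have quadratic cost in a particular design is illustrated in [7].

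Perelman, Fan and Keidar [21] studied which versions a multi-version STM must keep. Kuznetsov and Ravi [16] showed that wait-free invisible readers force unboundedly many versions. Pinning readers to successive snapshots is their idea. Theorem 15 allows readers to announce themselves and to abort, and it counts bits under arbitrary encodings. Wei and Yavari [24] recently showed that a multi-word register does not need a copy per reader if reads may take quadratic time. Our theorem concerns transactions and does not settle the corresponding question for registers.

The use of set disjointness for memory-probe lower bounds goes back to Miltersen et al. [19]; see also [20]. We claim no novelty for Lemma 1. Our implementations combine known ingredients: incremental validation [12, 15], visible reads [10, 22], a commit lock [8], commit logs [14, 23] and snapshots [4].

## 9 Concluding remarks

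Counted alone, RAW/AWAR patterns do not separate a progressive STM from a single lock. Counted together with steps, they do. The separation comes from the requirement that an idle transaction must not block unrelated ones.

The proof also bears on the question in [15] about relaxed consistency. Theorem 7 uses only three facts:

- Committed transactions are serializable.
- Reads return initial or committed values.
- A transaction that sees one write of $P_j$ does not miss another.

Virtual world consistency [13] guarantees all three, so it has the same cost. Strict serializability does not. If we remove the log from the implementation of Theorem 11(b) and validate every transaction only at commit, under the lock, we get $O(m)$ steps and $O(1)$ patterns, as in classical optimistic concurrency control [14].

Our schedules are adversarial, and we count all shared accesses, including those that would hit in a cache. Hardware conflict detection, and mechanisms by which one process forces a fence on another, are outside the model.

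Several questions remain. What is the exact amortized cost when $n$ and $\beta$ are close? What happens when $m$ is comparable to $N$? Finally, the writer in Section 7 rewrites almost all the data in each block. How does the cost of read-only blocks depend on the available space when updates are few?

## A Progressive implementations

This appendix proves Theorem 11. Both implementations use a ticket lock, acquired by one atomic increment followed by reads, and released by one write. All other writes occur inside critical sections. Each critical section performs its reads before its writes, and so accounts for $O(1)$ patterns.

**Common part.** Each t-object $X$ has a base object $V[X]$ holding a value, a version number and a *dirty* bit. Writes are buffered locally. A read of a t-object that the transaction has already read or written is answered locally.

Any other $\mathit{read}(X)$ reads $V[X]$, and aborts if it is dirty. Otherwise it records the content, runs the *check* described below, and returns the recorded value. To *validate* a t-object is to reread its base object and abort if the content differs from the record.

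A transaction with an empty write set commits without validation. Any other $\mathit{tryC}$ does the following under the lock:

1. It validates the whole read set.
2. It marks every t-object in the write set dirty.
3. It passes its *commit point*.
4. It writes the new values, with incremented versions and cleared dirty bits.

An aborting operation releases the lock if it holds it.

**(a) Batched read locks.** Each t-object also has a counter. A newly recorded t-object is *recent*, and the check validates all recent t-objects. If there are $b$ of them, the check then takes the lock, validates them again, increments their counters and releases the lock. They are now *held* and no longer recent.

In step 1, $\mathit{tryC}$ also aborts if a counter shows that another transaction holds a t-object in its write set. Before returning commit or abort, a transaction decrements the counters of its held t-objects under the lock.

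**(b) Commit log.** After step 2, the committing transaction appends the names in its write set to a shared log and advances the log's tail pointer. That write is its commit point. A transaction reads the tail before its first access to $V$. The check rereads the tail, scans the new entries, and validates those that belong to the read set.

**Opacity.** Call a version of $X$ *current* if it belongs to the last writer of $X$ that has passed its commit point, or is the initial version if there is none. A clean $V[X]$ holds the current version.

Suppose that a non-local $\mathit{read}(X)$ returns a value, and let $\tau$ be its first access to $V[X]$. We claim that all versions recorded by the transaction are current at $\tau$. Otherwise some $T'$ that writes a recorded $X'$ has its commit point between the recording and $\tau$. From that point on, $V[X']$ differs from the record.

In (a), if $X'$ is recent at $\tau$, the check aborts. If $X'$ is held, consider the critical section in which it became held. Had the commit point of $T'$ come before that section, the validation in it would have failed. Had it come after, $T'$ would have seen the counter and aborted.

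In (b), the entry of $T'$ for $X'$ is scanned after the recording and no later than the present check. The validation then fails. This proves the claim.

Serialize each transaction that passes a commit point at that point, where its reads are current by step 1. Serialize every other transaction at the time $\tau$ of its last successful non-local read, or at its first step if there is none. All reads are legal in this order. Each point lies within its transaction, so real-time order is respected.

**Progress.** A dirty or changed $V[X]$ shows that another transaction with $X$ in its write set was live after $\mathit{read}(X)$ was invoked. A counter causes an abort only if another live transaction has read a t-object in the write set. In both cases there was a conflict with a live transaction. The ticket lock makes the operations starvation-free.

**Cost.** In (a), a read takes $O(b)$ steps, finishing takes $O(m)$ steps, and there are $O(1+m/b)$ critical sections. In (b), a transaction has at most one critical section. Each write adds at most one log entry, and each process scans each entry at most once. All other work is linear in the number of operations. Versions, counters and log addresses fit in $O(\log N)$ bits. ∎

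## B An implementation with $n$ copies

This appendix proves Theorem 16. Shared memory holds $n$ arrays of $N$ values, the index $\mathit{cur}$ of the current array, and a possibly empty index $\mathit{snap}[p]$ for each process $p$. There is also a ticket lock with counters modulo $n$.

In its first operation, a transaction of $p$ sets $\mathit{snap}[p]:=\mathit{cur}$ under the lock. It buffers its writes, and answers reads from this buffer or from array $\mathit{snap}[p]$.

In $\mathit{tryC}$ it takes the lock and clears $\mathit{snap}[p]$. A read-only transaction then releases the lock and commits. An updating transaction first compares the values it read from its snapshot with array $\mathit{cur}$, and aborts if any differ. Otherwise it picks an array to which no $\mathit{snap}$ entry points. One exists because at most $n-1$ entries are set. It copies array $\mathit{cur}$ there, applies its writes and redirects $\mathit{cur}$. In either case it releases the lock before returning.

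An array never changes while a $\mathit{snap}$ entry points to it. We can therefore serialize committed updating transactions at their last critical section, and all other transactions at their first. A new attempt that runs alone from a quiescent configuration passes the comparison, so the implementation is solo-progressive. A read-only transaction has two critical sections of constant length and one base-object access per read. ∎
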